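# The Lower Tail of First-Order Fiber Nonlinear Interference and the Limits of Sequence Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence selection mitigates fiber nonlinearity by transmitting only sequences that generate little nonlinear interference (NLI). Its gain depends on the lower tail of the NLI energy, which so far has been postulated or simulated. In this work, the tail is derived for the first-order perturbation model of a single-polarization link, with Gaussian proposals, cyclic blocks of $n$ symbols, and a dispersive memory of $M\le n$ symbols. The probability of generating at most a fixed fraction $\vartheta\in(0,1)$ of the average NLI is $\exp(-nM^{-\vartheta+o(1)})$ as $M\to\infty$. For long memory and small rate loss $\delta$, the least normalized NLI attainable by any cost function is asymptotic to an explicit constant times $\ln\min(M,1/\delta)$. A source that controls only the energies of time–frequency tiles, and rejects nothing, attains this asymptote. At high signal-to-noise ratio and bounded rate loss, the largest gain in the analytical selection bound is therefore $\frac13\log_2\ln M+O(1)$ bits per symbol, which is unbounded in the memory. In contrast, for each $n$ and all but finitely many $M$, the bound stays bounded over all powers and acceptance rates.

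**Index Terms:** Optical fiber communication, achievable information rate, constellation shaping, sequence selection, large deviations.

## I. Introduction

The NLI generated in an optical fiber depends on the transmitted sequence, so it can be reduced by shaping the input distribution. Secondini, Civelli, Forestieri, and Khan [1] turned this observation into a capacity bounding technique. Gaussian sequences of length $n$ are proposed, and those with low NLI energy are accepted. An acceptance probability $\eta$ costs $\delta=n^{-1}\ln(1/\eta)$ nats per symbol.

To analyze the technique, they assumed that the NLI energy has a gamma distribution with shape $n'$. They showed that the achievable information rate (AIR) then grows indefinitely with power if $n'<n/3$. Their simulations gave tail exponents well below $n/3$, though they cautioned that this does not prove unbounded growth.

Later work developed practical implementations [2], simpler cost functions [3], and a numerical study of gain against computational effort [4]. A related line of research limits the energy fluctuations of the signal directly. Dar *et al.* [5] found that finite-dimensional ball shaping can gain more than 1.53 dB on a fiber. The benefit of optimizing the subcarrier rate was studied in [6], and Cho *et al.* [7] optimized it jointly with the shaping block length. Recent models predict the intensity spectrum [8] and the NLI power [9] of shaped signals.

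These works evaluate particular sources. To our knowledge, none determines the least NLI attainable by an arbitrary source at a given rate loss. This is equivalent to a question raised by the assumption in [1]: *what is the actual lower tail of the NLI energy?*

We study this question in the first-order, single-polarization model with cyclic blocks, and obtain three results.

1. For $n\ge M$, the least NLI at rate loss $\delta\ge1/M$ is a fraction $(1+o(1))\ln(1/\delta)/\ln M$ of its Gaussian value, as $\delta\to0$ (Theorem 1).
2. A version of the time–frequency shaping of [5]–[7] attains this fraction (Proposition 1). The idea of such shaping is theirs. The new elements are its asymptotic analysis and a matching converse over all sources.
3. For long memory, a gamma law fitted at a fixed fraction of the mean has $n'\ll n/3$. Nevertheless, for each $n$ and all but finitely many $M$, the limiting exponent of the tail is at least $n/3$ (Theorem 3). A small measured exponent is therefore compatible with a bounded AIR.

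Section II defines the model, and Section III constructs the source. Section IV bounds the lower tail, Section V draws the consequences for the AIR, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector, matrix, or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. Positive constants $c,C$ may change from line to line. Unless otherwise stated, these constants and those in $O(\cdot)$ depend only on the power profile of the link.

## II. System Description and Problem Formulation

Consider a single-polarization link with length $L$, dispersion $\beta_2\neq0$, and nonlinear coefficient $\gamma$. Its power profile $g(z)\ge0$, with normalized distance $z\in[0,1]$, has bounded variation and unit integral. This covers both lumped and distributed amplification. For a signal bandwidth $W$, define

$$
M=2\pi|\beta_2|LW^2,\quad \nu=\frac n{\sqrt M},\quad h(s)=\int_0^1g(z)e^{2\pi isz}dz,\quad G=\int_0^1g^2dz .
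$$

Thus $M$ is the dispersive memory in symbols, and $G=1$ for ideal distributed amplification.

Each block of $n$ symbols propagates periodically and independently of the others. Write its unitary discrete Fourier transform (DFT) as $\sqrt P\,x$, with $x\in\mathbb C^n$. The receiver filters the signal band, compensates dispersion, and removes a constant phase. To first order in $\gamma$, the output is

$$
\sqrt P\,x+i\gamma LP^{3/2}M^{-1/2}\bigl(Q(x)-\theta x\bigr)
$$

plus white Gaussian noise of variance $\sigma^2=N_0W$. Here $\theta\in\mathbb R$ specifies the removed phase, and

$$
Q(x)_k=\frac1\nu\sum_{p,q}h(pq/\nu^2)\,x_{k+p}x_{k+q}\bar x_{k+p+q}. \tag{1}
$$

Only triples $(k,p,q)$ with all four indices in $\{1,\dots,n\}$ are included. The sign of $\beta_2$ merely conjugates $h$ and does not affect the results.

The cost function of [1, Eq. (16)] is proportional to

$$
\lambda_\theta(x)=n^{-1}\|Q(x)-\theta x\|^2 .
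$$

The unbiased density $p_u$ makes the entries of $x$ independent standard complex Gaussians. Probabilities refer to $p_u$ unless otherwise stated. We seek

$$
\Lambda(\delta)=\inf\bigl\{E_\mu\lambda_\theta:\ \theta\in\mathbb R,\ \mu\text{ a probability density},\ \mu\le e^{n\delta}p_u\bigr\}. \tag{2}
$$

The constraint admits rejection sampling with any cost function and acceptance probability at least $e^{-n\delta}$. It also admits any rule that picks one of at most $e^{n\delta}$ Gaussian candidates. For each $\theta$, the minimizer is the threshold selection of [1], which puts the largest allowed density on the cheapest sequences.

Except in Theorem 3 and its consequence, we assume $n\ge M\ge3$, so that $\nu<n\le\nu^2$. Integration by parts and Parseval's identity give

$$
|h(s)|+|h'(s)|\le\frac C{1+|s|},\qquad \sum_{q\in\mathbb Z}|h(pq/\nu^2)|^2=\frac{G\nu^2}{|p|}\quad(0<|p|<n). \tag{3}
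$$

Give each triple $(k,p,q)$ the *weight* $2|h(pq/\nu^2)|^2/(n\nu^2)$. For $\theta_0=2n/\nu$, the map $Q(x)-\theta_0x$ is the Wick ordering of $Q$: each monomial is replaced by the corresponding complex Hermite polynomial. These polynomials are orthogonal to each other and to linear functions. Hence $\Lambda(0)=E\lambda_{\theta_0}$ equals the total weight.

The logarithm in the next lemma is the familiar one of the Gaussian noise model [10].

**Lemma 1.** *Let $1\le A\le M$ and $w=\nu/\sqrt A$. The triples with $|p|,|q|>w$ have weight $4G\ln A+O(1)$. Moreover,*

$$
\nu^{-2}\sum_{w<|p|,|q|<n}|h(pq/\nu^2)|^2\le C(1+\ln A), \tag{4}
$$

*and $\Lambda(0)=4G\ln M+O(1)$.*

*Proof.* Note that $w\ge\nu^2/n\ge1$. By (3), the regions $|p|,|q|\le\nu$ and $|p|,|q|>\nu$ contribute $O(1)$ to both the weight and (4). By symmetry and by counting the values of $k$, the required weight is, up to $O(1)$,

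$$
\frac4{\nu^2}\sum_{w<|p|\le\nu}\sum_q|h(pq/\nu^2)|^2\Bigl(1-\frac{|p|+|q|}n\Bigr)_+ .
$$

Without the last factor, (3) evaluates this as $4G\ln A+O(1)$, which also proves (4).

The last factor differs from one by at most $|p|/n+\sqrt{|q|/n}$. The first term contributes at most $8G$. Since $\sum_q|q|^{1/2}|h(pq/\nu^2)|^2\le C(\nu^2/|p|)^{3/2}$, the second contributes at most $C\nu/\sqrt{wn}\le C$.

Finally, for $A=M$ the omitted triples have weight at most $Cwn/\nu^2=C$. ∎

## III. Input Optimization via Time–Frequency Tiles

### A. General Idea

A triple with $|p|\ll\nu$ describes cross-phase modulation driven by the energy in time–frequency cells of about $\nu^2/p^2$ symbols. Lemma 1 indicates that every octave of cell sizes, from $1$ to $M$, contributes equally to the NLI. Large cells are few, however, so their energies can be controlled at little cost in rate. Controlling cells of $A$ symbols should cost about $1/A$ and leave only the octaves below $A$.

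### B. Generation Algorithm

Fix an integer $1\le A\le M$, and put $w=\nu/\sqrt A$ and $b=wA$, so that $A\le b\le n$. A sequence is generated as follows.

- Divide the frequencies into intervals $J$ with $\lfloor b\rfloor\le|J|<2\lfloor b\rfloor$. Each interval is a subcarrier, whose $|J|$ symbols are mapped to its frequencies by a unitary DFT.
- Divide the symbols of each subcarrier into consecutive *tiles* $T$ with $A\le|T|<2A$.
- Draw independent variables $U_T$, uniform on $[-1/4,1/4]$. Give tile $T$ the energy
$$
e_T=|T|+\sqrt A\,(U_T-U_{T^-}), \tag{5}
$$
where $T^-$ is the preceding tile of the same subcarrier. For the first tile, set $U_{T^-}=0$.
- Independently draw each tile uniformly on its sphere of energy $e_T$.

Randomizing the energies keeps the rate loss finite. Taking differences in (5) prevents this randomness from accumulating over large cells.

**Proposition 1.** *For $n\ge M\ge3$, this source has identity covariance, and its density $\mu$ satisfies*

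$$
\mu\le e^{Cn/A}p_u,\qquad E_\mu\lambda_{\theta_0}\le4G\ln A+C .
$$

The covariance follows from $Ee_T=|T|$. Both $\mu$ and $p_u$ have independent uniform tile directions, so their ratio is the ratio of their energy densities.

The map (5) is triangular, so under $\mu$ the joint energy density has a factor at most $2/\sqrt A$ per tile. Under $p_u$, the energies are independent gamma variables of shape $|T|$. By Stirling's formula, each has density at least $c/\sqrt A$ within $\sqrt A/2$ of its mean. There are at most $n/A$ tiles, which proves the first inequality. The second is proved next.

### C. NLI Estimation

*Step 1: separating the energy-dependent part.* Let $\Pi_T$ be the orthogonal projector onto tile $T$, so that $e_T=\|\Pi_Tx\|^2$. For a matrix $\Gamma$, define

$$
\mathcal V(\Gamma)_{k,k+p}=\frac1\nu\sum_jh\bigl(p(j-k)/\nu^2\bigr)\Gamma_{j,j+p},\qquad V_T=\mathcal V(\Pi_T).
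$$

Then $Q(x)=\mathcal V(xx^*)x$. With $u_x(z,\tau)=\sum_kx_ke^{2\pi ik\tau-\pi izk^2/\nu^2}$, we have

$$
y^*\mathcal V(xx^*)y=\frac1\nu\int_0^1\!\!\int_0^1g(z)|u_x|^2|u_y|^2\,d\tau\,dz. \tag{6}
$$

Thus $\mathcal V$ preserves positivity. It maps the projector onto $J$ to $|J|/\nu$ times the identity. Consequently,

$$
\|V_T\|_{\rm op}\le2\sqrt A,\qquad\|V_T\Pi_T\|^2\le4A|T|,\qquad 2\sum_TV_Tx=\theta_0x. \tag{7}
$$

Let $\Delta_T$ be the sum of $\partial\bar\partial$ over the symbols of $T$. Direct differentiation gives $\Delta_TQ=2V_Tx$. For any matrix $K$, it also gives $\Delta_T(e_TKx)=K(|T|+\Pi_T)x$, and $\Delta_T(e_{T'}Kx)=0$ for $T'\ne T$.

Set $K_T=2V_T(|T|+\Pi_T)^{-1}$. Then $Q(x)-\theta_0x=H+R$, where

$$
H=Q(x)-\sum_Te_TK_Tx,\qquad R=\sum_TK_T(e_T-|T|-\Pi_T)x,
$$

and the cubic $H$ is harmonic in every tile.

Split $H$ according to its degrees $(d_T)$ in the tiles. Given the energies, these components are mutually orthogonal spherical harmonics. They are also orthogonal to $R$, which is then linear in $x$. This holds under both $\mu$ and $p_u$.

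The mean square of a component is proportional to $E\prod_Te_T^{d_T}$. This moment is at least $\prod_T|T|^{d_T}$ under $p_u$, and at most $(1+A^{-1/2})^3\prod_T|T|^{d_T}$ under $\mu$. Therefore

$$
nE_\mu\lambda_{\theta_0}\le(1+A^{-1/2})^3\bigl(n\Lambda(0)-E_{p_u}\|R\|^2\bigr)+E_\mu\|R\|^2. \tag{8}
$$

*Step 2: $R$ is large under $p_u$.* In the subcarrier symbols, the term of $R$ indexed by $T$ is a sum of Wick monomials whose conjugated variable lies in $T$. Different tiles are therefore orthogonal, and (7) gives

$$
E_{p_u}\|R\|^2=4\sum_T\operatorname{tr}V_T(|T|+\Pi_T)^{-1}V_T^*\ge\sum_T\frac4{|T|}\|V_T\|^2-16n. \tag{9}
$$

For a tile $T$ of subcarrier $J$, we have $(V_T)_{k,k+p}=|T|D_T(p)f_J(k,p)/\nu$, where

$$
D_T(p)=\frac1{|T|}\sum_{l\in T}e^{2\pi ipl/|J|},\qquad f_J(k,p)=\frac1{|J|}\sum_{j:\,j,j+p\in J}h\bigl(p(j-k)/\nu^2\bigr).
$$

Let $0<|p|\le w$. Since $|J|\ge wA/2$, we have $|D_T(p)|^2\ge1-C|p|/w$. Across $J$, the argument of $h$ varies by at most $2|p|/w$. The sum defining $f_J$ omits at most a fraction $2|p|/w$ of $J$.

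Put $\phi_J=\max_{j\in J}(1+|p(j-k)|/\nu^2)^{-1}$. By (3),

$$
\bigl|f_J-h(p(j-k)/\nu^2)\bigr|\le C\phi_J\frac{|p|}w\quad(j\in J),\qquad\sum_J|J|\phi_J^2\le\frac{C\nu^2}{|p|}.
$$

It follows that

$$
\sum_T\frac4{|T|}|(V_T)_{k,k+p}|^2\ge\frac4{\nu^2}\sum_{j=1}^n\bigl|h(p(j-k)/\nu^2)\bigr|^2-\frac Cw .
$$

For $p=0$, this holds without the error term.

Sum over $k$ and $|p|\le w$. The main term is at least $2n$ times the weight of $\{|p|\le w\}$, hence at least $n$ times the weight of $\{\min(|p|,|q|)\le w\}$. Lemma 1 and (9) now yield

$$
n\Lambda(0)-E_{p_u}\|R\|^2\le n(4G\ln A+C). \tag{10}
$$

*Step 3: $R$ is small under $\mu$.* Substituting (5) and summing by parts gives $R=(B_1-B_2)x$, with

$$
B_1=2\sqrt A\sum_TU_T\Bigl(\frac{V_T}{|T|}-\frac{V_{T^+}}{|T^+|}\Bigr),\qquad B_2=\sum_T\frac{2e_T}{|T|(|T|+1)}V_T\Pi_T .
$$

Here $T^+$ is the next tile of the subcarrier, and terms involving it are zero for the last tile. Given the energies, $x$ has covariance at most $3/2$ times the identity. So it suffices to bound $E\|B_1\|^2$ and $\|B_2\|^2$.

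The terms of $B_2$ are orthogonal, and (7) gives $\|B_2\|^2\le Cn$.

By Cauchy–Schwarz and (3), $\nu^{-2}\sum_k|f_J(k,p)|^2\le G/\max(1,|p|)$. The matrix in parentheses in $B_1$ therefore has squared norm at most

$$
G\sum_{|p|<|J|}\frac{|D_T(p)-D_{T^+}(p)|^2}{\max(1,|p|)}.
$$

Parseval's identity gives $\sum_{|p|<|J|}|D_T(p)|^2\le2|J|/|T|\le4w$, so the range $|p|>w$ contributes $O(1)$. For consecutive tiles, $|D_T-D_{T^+}|\le C|p|/w$, so the remaining range also contributes $O(1)$. For a last tile, it contributes $O(1+\ln w)$.

There are at most $2n/(wA)$ last tiles. Since the $U_T$ are independent and centered,

$$
E\|B_1\|^2\le CA\Bigl(\frac nA+\frac{n(1+\ln w)}{wA}\Bigr)\le Cn .
$$

Thus $E_\mu\|R\|^2\le Cn$. Because $A^{-1/2}\ln A$ is bounded, (8) and (10) complete the proof of Proposition 1. ∎

## IV. Analytical Results on the Lower Tail

A converse must exclude sequences in which the NLI from large cells cancels that from small cells. We remove the large cells exactly by decoupling, and then show that what remains is rarely small.

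### A. Trilinear Gaussian Maps

A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups. Such norms appear in Latała's upper-tail estimates for Gaussian chaoses [11]. Here they control a lower tail.

**Lemma 2.** *Let $F$ be a vector-valued real trilinear map. Suppose that its order-four coefficient tensor $\mathcal F$ has $\|\mathcal F\|\le N$ and that all its flattenings have operator norm at most $\rho$. For independent standard Gaussian vectors $Z_1,Z_2,Z_3$ and $0<\varepsilon\le1/30$,*

$$
\Pr\{\|F(Z_1,Z_2,Z_3)\|<\|\mathcal F\|-30\varepsilon N\}\le C\exp(-c\varepsilon^6N^2/\rho^2).
$$

*Proof.* Take $N=1$, and reveal one Gaussian vector at a time. Suppose that the current tensor $\mathcal S$ has norm at most $2$ and flattening norms at most $\varrho$. Let $\mathcal S(Z)$ be its contraction with the next vector. The failure probabilities in this step will be at most $Ce^{-\varepsilon^2/(2\varrho^2)}$, so we may assume $\varrho\le\varepsilon$.

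The map $Z\mapsto\mathcal S(Z)$ is $\varrho$-Lipschitz, and $E\|\mathcal S(Z)\|^2=\|\mathcal S\|^2$. By the Gaussian Poincaré and concentration inequalities, $\|\mathcal S(Z)\|$ is within $2\varepsilon$ of $\|\mathcal S\|$, except with the stated probability.

If $\mathcal S(Z)$ has order two or three, consider one of its flattenings, $B=\sum_jZ^{(j)}B_j$. Both $\sum_jB_jB_j^{\mathsf T}$ and $\sum_jB_j^{\mathsf T}B_j$ are Gram matrices of flattenings of $\mathcal S$. Wick's formula, with Cauchy–Schwarz for the crossing pairing, gives

$$
E\operatorname{tr}(BB^{\mathsf T})^2\le\operatorname{tr}\Bigl(\sum_jB_jB_j^{\mathsf T}\Bigr)^2+2\operatorname{tr}\Bigl(\sum_jB_j^{\mathsf T}B_j\Bigr)^2\le12\varrho^2 .
$$

Let $s_j$ be the singular values of $B$. Put $a=\varrho/\varepsilon$ and $\psi=(\sum_j(s_j-a)_+^2)^{1/2}$. Since $(s-a)_+\le s^2/(4a)$, we have $E\psi\le\varepsilon$.

The quantity $\psi$ is the distance from $B$ to the operator-norm ball of radius $a$, so it is $\varrho$-Lipschitz in $Z$. Hence $\psi\le2\varepsilon$, except with the stated probability. In that case, the singular values exceeding $2a$ have Euclidean norm at most $4\varepsilon$.

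In order two or three, every flattening separates one index from the others. At each index, project away the singular directions with singular value above $2a$. This changes the tensor by at most $12\varepsilon$ and leaves all flattening norms at most $2\varrho/\varepsilon$.

These projections can only increase the probability that the final output is small. For the output index this holds pointwise. For an input index, condition on the other inputs. The discarded component then adds an independent shift to a centered Gaussian vector, and by Anderson's inequality [12] a shift cannot increase the probability of a centered ball.

Apply the step with $\varrho=\rho$, $2\rho/\varepsilon$, and $4\rho/\varepsilon^2$. The total loss of norm is at most $(14+14+2)\varepsilon$, and the failure probabilities have the claimed sum. ∎

### B. Decoupling

Fix an integer $m\ge2$ and a number $A$ with $m^2\le A\le M$, and let $w=\nu/\sqrt A$. Give frequency $k$ the *color* $\lfloor k/w\rfloor\bmod m$. Three colors are *separated* if their pairwise cyclic distances are at least two.

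Let $S$ be the weight of the triples whose input frequencies $k+p$, $k+q$, $k+p+q$ have separated colors. These triples satisfy $|p|,|q|>w$, so $S\le C(1+\ln A)$. We claim that

$$
S\ge4G\ln(A/m^2)-C\Bigl(1+\frac{\ln A}m\Bigr). \tag{11}
$$

To see this, start from the triples with $|p|,|q|>mw$, whose weight is given by Lemma 1. Separation can fail only if $p$, $q$, or $p-q$ is within $2w$ of $mw\mathbb Z$. Up to symmetry and a weight $O(1)$, we may assume $mw<|p|\le\nu$.

The offending values of $p$ satisfy $\sum1/|p|\le C(1+\ln A)/m$. For each $p$, the offending values of $q$ occupy $O(w)$ integers in every period of length $mw\le\nu^2/|p|$. By (3), they satisfy $\sum|h(pq/\nu^2)|^2\le C\nu^2/(m|p|)$. Summing over $p$ proves (11).

For each separated set $\alpha=\{\alpha_1,\alpha_2,\alpha_3\}$, collect the monomials of $Q$ with one factor of each color. Treating variables and their conjugates as distinct, they define a complex trilinear map $F_\alpha$ of the three vectors $(x_{\alpha_j},\bar x_{\alpha_j})$. For independent standard complex Gaussian arguments, put $N_\alpha^2=E\|F_\alpha\|^2$. Then $\sum_\alpha N_\alpha^2=nS$.

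**Lemma 3.** *For such arguments and $0<\varepsilon\le1/30$,*

$$
\Pr\bigl\{\|F_\alpha\|<N_\alpha-C\varepsilon\sqrt{n(1+\ln A)}\bigr\}\le Ce^{-c\varepsilon^6n/A}.
$$

*Proof.* The tensor of $F_\alpha$ has three pieces, according to which color is conjugated. Each piece is a restriction of

$$
\frac2\nu\,h\bigl((k_1-k)(k_2-k)/\nu^2\bigr)\,\mathbf 1\{k+k_3=k_1+k_2\}
$$

to a product set on which all nonzero entries have $|p|,|q|>w$.

The flattening $(k,k_1\,|\,k_2,k_3)$ splits into blocks indexed by $p=k_1-k$. Each block is a submatrix of the Toeplitz matrix $2\nu^{-1}h(p(k_2-k)/\nu^2)$. Its symbol is a rescaled copy of $g$, bounded by $2\nu\sup g/|p|\le C\sqrt A$. The flattening $(k,k_2\,|\,k_1,k_3)$ is treated in the same way.

The flattening $(k,k_3\,|\,k_1,k_2)$ splits into blocks indexed by $k_1+k_2$. A single-index flattening has orthogonal rows. Within each of these blocks or rows, $(p,q)$ determines the entry, so (4) bounds its squared norm by $C(1+\ln A)$.

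All flattening norms are therefore at most $C\sqrt A$. Passing to real and imaginary parts increases them by at most a constant factor. Apply Lemma 2 with $N^2=Cn(1+\ln A)$. ∎

We now replicate the colors, extending the Cauchy–Schwarz decoupling used by Costello, Tao, and Vu [13]. Fix an odd $r\ge3$. For each color $a$, draw independent unbiased copies $X_a^j$, $j\in\mathbb Z_r$, of its frequencies. For $\mathbf j\in\mathbb Z_r^m$, assemble the sequence $X^{\mathbf j}=\sum_aX_a^{j_a}$. Then

$$
\Pr\{\lambda_\theta\le\ell\}^{r^m}\le\Pr\{\lambda_\theta(X^{\mathbf j})\le\ell\text{ for all }\mathbf j\}. \tag{12}
$$

Indeed, replicating one color raises a conditional probability to the power $r$. Applying Jensen's inequality once per color gives (12).

Let $Z_a^s$ be the unitary DFT of $X_a^j$ in the index $j$. For $s\neq0$, the vector $Y_a^s=(Z_a^s,\overline{Z_a^{-s}})$ is standard complex Gaussian, because $s\ne-s$.

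Consider the function $\mathbf j\mapsto Q(X^{\mathbf j})-\theta X^{\mathbf j}$ on $\mathbb Z_r^m$. At a frequency whose only nonzero entries are $s_1,s_2,s_3$, located at the colors of $\alpha$, only monomials containing all three colors contribute. The Fourier coefficient is thus $r^{-3/2}F_\alpha(Y_{\alpha_1}^{s_1},Y_{\alpha_2}^{s_2},Y_{\alpha_3}^{s_3})$. Bessel's inequality gives

$$
\frac1{r^m}\sum_{\mathbf j}\lambda_\theta(X^{\mathbf j})\ge\frac1{nr^3}\sum_\alpha\ \sum_{s_1,s_2,s_3\ne0}\bigl\|F_\alpha(Y_{\alpha_1}^{s_1},Y_{\alpha_2}^{s_2},Y_{\alpha_3}^{s_3})\bigr\|^2. \tag{13}
$$

Neither $\theta$ nor any triple with $\min(|p|,|q|)\le w$ appears on the right.

### C. Trade-off Between NLI and Rate Loss

**Theorem 1.** *In the model of Section II, let $n\ge M\ge3$, $0\le\delta\le1/3$, and $t=\ln\min(M,1/\delta)$. Then*

$$
4Gt-C\sqrt{t\ln t}\le\Lambda(\delta)\le4Gt+C. \tag{14}
$$

*Moreover, for fixed $0<\vartheta<1$, as $M\to\infty$ and uniformly in $n\ge M$,*

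$$
\Pr\{\lambda_{\theta_0}\le\vartheta\,E\lambda_{\theta_0}\}=\exp\bigl(-nM^{-\vartheta+o(1)}\bigr). \tag{15}
$$

*Proof.* For the upper bound, use Proposition 1 with $A=\lceil C/\delta\rceil$ if this is at most $M$. Otherwise, use the unbiased source and Lemma 1.

For the lower bound, we may assume that $t$ is large. Put $v=\sqrt{t\ln t}$ and choose

$$
A=e^{t-3v},\qquad m=\lceil t/v\rceil,\qquad\varepsilon=t^{-2},\qquad r\text{ odd in }[t,t+2].
$$

Then $m^2\le A\le M$ and $r^m\le e^{2v}$. By (11), $S\ge4Gt-Cv$.

Apply Lemma 3 to each of the at most $t^6$ terms on the right of (13). Since $ne^{-t}\ge1$, the probability that any of these estimates fails is at most

$$
Ct^6\exp(-ct^{-12}ne^{-t}e^{3v})\le\exp(-t\,ne^{-t}e^{2v}).
$$

If none fails, the triangle inequality shows that the square root of the right side of (13) is at least

$$
(1-1/r)^{3/2}\bigl(\sqrt S-Cm^{3/2}\varepsilon\sqrt t\bigr).
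$$

As $S\le Ct$ and $m^{3/2}\varepsilon\le1/t$, the right side of (13) is then at least $S-C$. Inequality (12) now gives, for every $\theta$,

$$
\Pr\{\lambda_\theta\le4Gt-C\sqrt{t\ln t}\}\le\exp(-t\,ne^{-t}). \tag{16}
$$

Because $\delta\le e^{-t}$, a density admitted in (2) gives this event probability at most $e^{1-t}$. The lower bound in (14) follows.

For (15), fix a small $\kappa>0$. Inequality (16) with $t=(\vartheta+\kappa)\ln M$ bounds the probability above by $\exp(-nM^{-\vartheta-\kappa})$ for large $M$.

Conversely, take the tile source with $\delta=M^{-\vartheta+\kappa}$. By Markov's inequality, it gives the event in (15) probability at least $\kappa/\vartheta-o(1)$. The unbiased probability is at least $e^{-n\delta}$ times this. Since $n\delta\to\infty$, letting $\kappa\to0$ proves (15). ∎

For a gamma variable of shape $n'$, the Chernoff bound on falling below $\vartheta$ times the mean is $e^{-n'(\vartheta-1-\ln\vartheta)}$. A gamma law that matches the mean and the probability (15) must therefore have

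$$
n'\le nM^{-\vartheta+o(1)}.
$$

For long memory, such a fit always satisfies the condition $n'<n/3$ of [1].

### D. The Deep Tail

Larger rate losses probe NLI levels close to zero. We give one estimate that is uniform in $n$ and $M$, and one that reaches the critical exponent.

**Theorem 2.** *There is $M_0$, depending only on $g$, such that for $n\ge M\ge M_0$ and all $\theta\in\mathbb R$, $\ell>0$, and $\delta\ge0$,*

$$
\Pr\{\lambda_\theta\le\ell\}\le(C\ell)^{cn},\qquad\Lambda(\delta)\ge ce^{-C\delta}.
$$

*Proof.* Fix $m$, and then $A$, so large that (11) gives $S\ge1$, and take $M_0\ge A$. Some $F=F_\alpha$ satisfies $cn\le E\|F\|^2\le Cn$. Define

$$
\Psi(s)=-\ln E\exp(-e^s\|F\|^2).
$$

Lemma 3 with a small fixed $\varepsilon$ gives $\Psi(0)\ge c_1n$ if $M_0$ is large. Jensen's inequality gives $\Psi(-s_0)\le c_1n/2$ for a suitable constant $s_0>0$.

We use Berndtsson's theorem [14, Thm. 1.1]: if $\varphi(\zeta,y)$ is plurisubharmonic on $\mathbb C\times\mathbb C^d$, then the logarithm of the Bergman kernel at the origin, for the weight $e^{-\varphi(\zeta,\cdot)}$, is subharmonic in $\zeta$ or identically $-\infty$. For an integrable weight invariant under a common phase rotation of $y$, that kernel equals $1/\int e^{-\varphi}dy$.

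Since $F$ is holomorphic and homogeneous, this applies to $\varphi=\|e^{\zeta/2}F(y)\|^2+\|y\|^2$. Thus $\Psi(\operatorname{Re}\zeta)$ is subharmonic, which means that $\Psi$ is convex. Hence $\Psi(s)\ge c_2ns$ for $s\ge0$.

For $\ell\le1$, use (12) and (13) with $r=3$, followed by Markov's inequality:

$$
\Pr\{\lambda_\theta\le\ell\}^{3^m}\le\Pr\{\|F\|^2\le27n\ell\}\le e^{27n-\Psi(\ln(1/\ell))}\le e^{27n}\ell^{c_2n}.
$$

This proves the first claim, which is trivial for $\ell>1$. Choosing $\ell$ with $e^{n\delta}(C\ell)^{cn}=1/2$ gives $\Lambda(\delta)\ge\ell/2$ and proves the second. ∎

**Theorem 3.** *Fix $n$ and $g$. For all but finitely many $M>0$, there are constants $C',c'>0$, depending on $n,g,M$, such that for all $\theta\in\mathbb R$, $\ell>0$, and $\delta\ge0$,*

$$
\Pr\{\lambda_\theta\le\ell\}\le C'\ell^{n/3},\qquad\Lambda(\delta)\ge c'e^{-3\delta}. \tag{17}
$$

*For these $M$ and each fixed $\theta\ne0$, the probability is $O(\ell^{n/3+1/8})$ as $\ell\to0$, with a constant depending on $n,g,M,\theta$.*

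*Proof.* The log canonical threshold of a complex polynomial map $\Phi$ at a point is the supremum of the $a$ for which $\|\Phi\|^{-2a}$ is locally integrable there. We use two standard facts.

- In an algebraic family, the pairs of parameters and points at which the threshold is at most a given number form a Zariski closed set [15].
- If $\Phi$ has real coefficients and threshold greater than $a$ at a real point, then $\|\Phi\|^{-a}$ is locally integrable on the real space [16]. Indeed, on a resolution defined over $\mathbb R$, the real threshold minimizes the same ratios over fewer divisors.

Replace $\bar x$ by an independent vector $y$, and introduce a scalar $u$. Let $\Phi$ consist of the $2n$ homogeneous cubics

$$
\sum_{p,q}h(pq/\nu^2)x_{k+p}x_{k+q}y_{k+p+q}-u^2x_k,\qquad\sum_{p,q}h(-pq/\nu^2)y_{k+p}y_{k+q}x_{k+p+q}-u^2y_k .
$$

The coefficients with $pq=0$ equal one. Regard the others as a parameter vector $\mathbf h$. Call $\mathbf h$ *bad* if the threshold is at most $a=2n/3+1/4$ at some nonzero $(x,y,u)$. By the first fact and the completeness of projective space, the bad parameters form an algebraic set.

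We show that $\mathbf h=0$ is not bad. In this case the cubics are $b_kx_k$ and $b_ky_k$, where

$$
s_k=x_ky_k,\qquad b_k=2\sum_js_j-s_k-u^2 .
$$

If $\|\Phi\|\le\varepsilon<1$, then $|b_k|^2|s_k|\le\varepsilon^2$. Hence $\min(|b_k|,|s_k|)\le\varepsilon^{2/3}$ for every $k$.

Near a nonzero point, this bound improves to $O(\varepsilon)$ for at least one $k$. Either some $x_k$ or $y_k$ stays away from zero, or the point has $x=y=0$ and $b_k$ stays away from zero.

Choose one of $b_k,s_k$ for each $k$. The resulting affine map of $s$ has determinant $\pm(2j-1)\ne0$, where $j$ is the number of $b_k$ chosen. For each $u$, the vector $s$ is therefore confined to a set of volume $O(\varepsilon^{2(2n+1)/3})$.

On a bounded set, $(x,y)\mapsto s$ carries Lebesgue measure to a density of order at most $\prod_k(1+|\ln|s_k||)$, all of whose powers are locally integrable. By Hölder's inequality, the local volume of $\{\|\Phi\|\le\varepsilon\}$ is at most $\varepsilon^{2(2n+1)/3-o(1)}$. The threshold is thus at least $(2n+1)/3>a$.

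Consequently, some polynomial vanishes on the bad set but not at $0$. The physical coefficients $h(\pm Mpq/n^2)$, with $pq\ne0$, are entire in $M$ and tend to zero as $M\to+\infty$. Evaluated on them, that polynomial is an entire function which is nonzero for all large real $M$. It has finitely many positive zeros, and we exclude these values of $M$.

For $\theta\ne0$, homogeneity shows that the threshold also exceeds $a$ everywhere on a slice $u^2=\nu\theta$. Apply the second fact to the real and imaginary parts of $Q(x)-\theta x$. Within any bounded set,

$$
\operatorname{Vol}\{x:\|Q(x)-\theta x\|\le\varepsilon\}=O(\varepsilon^a).
$$

By (6), $x^*Q(x)\ge\|x\|^4/\nu$, so these sublevel sets are bounded. Since $p_u$ is bounded and $a/2=n/3+1/8$, the last assertion follows.

The same inequality confines the sublevel set to a ball of radius $O(\varepsilon^{1/3})$ when $\theta=0$, and also when $\theta=\pm1$ and $\varepsilon\ge1$. Its volume is therefore at most $C'\varepsilon^{2n/3}$ for all $\varepsilon>0$ and $\theta\in\{0,\pm1\}$. Rescaling $x$ by $\sqrt{|\theta|}$ extends this bound to every $\theta$ with the same constant. This proves the first part of (17), and the second follows as in Theorem 2. ∎

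## V. Achievable Information Rates

With the optimal selection and phase, the analytical AIR of [1, Eq. (17)] becomes

$$
I(P,\delta)=\log_2\Bigl(1+\frac P{\sigma^2+(\gamma L)^2P^3\Lambda(\delta)/M}\Bigr)-\delta\log_2e. \tag{18}
$$

That expression takes the output power to be $P$ plus the noise and NLI powers. For the tile source this is exact, because its covariance is the identity and $x^*(Q(x)-\theta x)$ is real. Maximizing over $P$ gives

$$
I^*(\delta)=\log_2\bigl(1+S_0\Lambda(\delta)^{-1/3}\bigr)-\delta\log_2e,\qquad S_0=\frac23\Bigl(\frac{\pi|\beta_2|}{\gamma^2LN_0^2}\Bigr)^{1/3},
$$

where $S_0$ does not depend on the bandwidth.

**Corollary.** *(a) Fix $\delta_0>0$ and let $n\ge M\ge M_0$. With constants depending only on $g$ and $\delta_0$,*

$$
\sup_{0\le\delta\le\delta_0}I^*(\delta)=\log_2(1+S_0)+O(1).
$$

*If also $S_0\ge(\ln M)^{1/3}$, then*

$$
\sup_{0\le\delta\le\delta_0}I^*(\delta)-I^*(0)=\tfrac13\log_2\ln M+O(1).
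$$

*(b) For each $n$ and $g$, and all but finitely many $M$, the rate (18) is bounded above over all $P>0$ and $\delta\ge0$.*

*Proof.* Theorem 1 bounds $\Lambda(\min(\delta_0,1/3))$ above by a constant. Theorem 2 bounds $\Lambda(\delta)$ below by a positive constant for $\delta\le\delta_0$. Together with Lemma 1, these give (a). For (b), (17) yields $I^*(\delta)\le\log_2(e^{-\delta}+S_0(c')^{-1/3})$. ∎

On a fixed link, the peak Gaussian rate $I^*(0)$ tends to zero as the bandwidth grows. Part (a) shows that shaping removes this logarithmic penalty, up to a bounded number of bits, and that no selection with bounded rate loss does substantially more.

Theorem 1 also determines the cost of rejection sampling. Halving the NLI requires $\exp(nM^{-1/2+o(1)})$ proposals per accepted sequence. A number of proposals polynomial in $n$ removes only a vanishing fraction of the NLI as $M\to\infty$, whatever the cost function. The tile source obtains the leading-order reduction in a single draw.

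For the 1000 km link of [1], $M\approx341$ at 50 GHz and $M\approx3.4\times10^6$ at 5 THz. The subcarrier rate of the construction is about $\sqrt{A/(2\pi|\beta_2|L)}\approx2.7\sqrt A$ GBd at either bandwidth. The additive constants in the theorems have not been evaluated, so no numerical gain is claimed for these systems.

## VI. Conclusion

We have determined, to leading order, the trade-off between NLI and rate loss for sequence selection in the first-order, single-polarization model with cyclic blocks at least as long as the memory. The lower tail of the NLI energy is doubly exponential in the NLI level, in the sense of (15). Controlling the energies of time–frequency tiles is asymptotically optimal. At high signal-to-noise ratio and bounded rate loss, the resulting gain grows as $\frac13\log_2\ln M$. At fixed block length, apart from finitely many values of the memory, the selection bound (18) does not grow indefinitely with power.

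Two gaps remain within the model. We have not shown that the exceptional set in Theorem 3 is empty, nor that its constants can be controlled uniformly in $n$ and $M$. A uniform constant $c'$ would remove the restriction $\delta\le\delta_0$ from the corollary. The upper bounds concern the selection rate (18), not the channel capacity. Dual polarization, higher perturbation orders, and receivers that track the nonlinear phase require separate analysis.

## References

[1] M. Secondini, S. Civelli, E. Forestieri, and L. Z. Khan, "New lower bounds on the capacity of optical fiber channels via optimized shaping and detection," *J. Lightw. Technol.*, vol. 40, pp. 3197–3209, 2022.

[2] S. Civelli, E. Forestieri, and M. Secondini, "Sequence-selection-based constellation shaping for nonlinear channels," *J. Lightw. Technol.*, vol. 42, pp. 1031–1043, 2024.

[3] M. T. Askari, L. Lampe, and J. Mitra, "Probabilistic amplitude shaping and nonlinearity tolerance: Analysis and sequence selection method," *J. Lightw. Technol.*, vol. 41, pp. 5503–5517, 2023.

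[4] S. Civelli and M. Secondini, "Cost-gain analysis of sequence selection for nonlinearity mitigation," arXiv:2411.02004, 2024.

[5] R. Dar, M. Feder, A. Mecozzi, and M. Shtaif, "On shaping gain in the nonlinear fiber-optic channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014.

[6] P. Poggiolini *et al.*, "Analytical and experimental results on system maximum reach increase through symbol rate optimization," *J. Lightw. Technol.*, vol. 34, 2016.

[7] J. Cho *et al.*, "Shaping lightwaves in time and frequency for optical fiber communication," *Nature Commun.*, vol. 13, 2022.

[8] R. Prasad and E. Viterbo, "Intensity fluctuation spectra as a design guide for nonlinear-tolerant constellation shaping," arXiv:2603.04699, 2026.

[9] K. Wu *et al.*, "The memory-enhanced Gaussian noise (MEGN) model for fiber-optic channels," arXiv:2604.11601, 2026.

[10] P. Poggiolini, "The GN model of non-linear propagation in uncompensated coherent optical systems," *J. Lightw. Technol.*, vol. 30, 2012.

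[11] R. Latała, "Estimates of moments and tails of Gaussian chaoses," *Ann. Probab.*, vol. 34, 2006.

[12] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[13] K. P. Costello, T. Tao, and V. Vu, "Random symmetric matrices are almost surely nonsingular," *Duke Math. J.*, vol. 135, 2006.

[14] B. Berndtsson, "Subharmonicity properties of the Bergman kernel and some other functions associated to pseudoconvex domains," *Ann. Inst. Fourier*, vol. 56, 2006.

[15] M. Mustață, "Singularities of pairs via jet schemes," *J. Amer. Math. Soc.*, vol. 15, 2002.

[16] M. Saito, "On real log canonical thresholds," arXiv:0707.2308, 2007.
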